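# ON THE WELL-POSEDNESS OF MINIMIZING THE RESIDUAL OF A MONOTONE HAMMERSTEIN EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B:E^*\to E$ be a bounded linear operator and let $-F:E\to E^*$ be monotone. We give one condition on $B$ under which the minimization of $\|x-BF(x)\|$ is well posed for every hemicontinuous $F$, and a weaker one for every continuous $F$. Both are sufficient in every real Banach space. Both are necessary under assumptions on $E$ which hold in all reflexive spaces and in all spaces admitted in Vainberg's theorem of 1968, where $B$ is symmetric and positive. Under the first condition we also find the best possible order of the error in terms of the residual.

We use the notion of well-posedness introduced by Tikhonov (¹).

**Definition.** A minimization problem is *well posed* if it has exactly one minimum point and all minimizing sequences tend to this point in norm.

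Vainberg (²) gave sufficient conditions for the residual of a Hammerstein equation to have this property. Our aim is to replace them by conditions which, in his spaces and many others, are also necessary.

**1.** Let $E\ne\{0\}$ be a real Banach space, and let $(y,x)$ be the value of $y\in E^*$ at $x\in E$. Let $B:E^*\to E$ be bounded and linear, and put $q(y)=(y,By)$. An everywhere defined operator $F:E\to E^*$ is *dissipative* if

$$(F(x)-F(x'),x-x')\le0,\qquad x,x'\in E.$$

It is *hemicontinuous* if its restrictions to lines are weak\* continuous. Consider

$$f(x)=\|x-BF(x)\|,\qquad x\in E.$$

We call the pair $(B,F)$ *correct* if the minimization of $f$ is well posed and $\min f=0$.

A bounded sequence $y_n\in E^*$ is *neutral* if $q(y_n)\to0$. By *averages* of $(y_n)$ we mean any sequence $z_k\in\operatorname{conv}\{y_n:n\ge k\}$. Convergence is in norm unless stated otherwise. The conditions on $B$ are as follows.

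**(P)** $q\ge0$, and $By_n\to0$ for every neutral sequence.

**(Q)** $q\ge0$, $B$ is weak\*-to-weak continuous, and every neutral sequence with $\inf\|y_n\|>0$ has averages $z_k$ such that $Bz_k\to0$ and $\inf\|z_k\|>0$.

The converse assertions require one of two assumptions on the space.

**(E1)** Every bounded sequence in $E^*$ has a weak\* convergent subsequence.

**(E2)** $E$ has an equivalent norm which is locally uniformly rotund and Fréchet differentiable off zero.

**Theorem 1.** *If (P) holds, then $(B,F)$ is correct for every hemicontinuous dissipative $F$. Conversely, if $E$ satisfies (E1) and all these pairs are correct, then (P) holds.*

**Theorem 2.** *If (Q) holds, then $(B,F)$ is correct for every continuous dissipative $F$, and the equation $x=BF(x)$ has exactly one solution for every hemicontinuous dissipative $F$. Conversely, if $E$ satisfies (E2) and $(B,F)$ is correct for every continuous dissipative $F$, then (Q) holds.*

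Separable spaces satisfy (E1). So do spaces with (E2), since they are Asplund spaces; see (⁹) and (¹⁰), Ch. XIII. Assumption (E2) holds whenever $E^*$ is weakly compactly generated ((⁹), Ch. VII). This covers reflexive spaces. It also covers the setting of (²), where $E\subset H\subset E^*$ with a Hilbert space $H$ dense in $E^*$.

In Theorem 1 of (²) the restriction of $B$ to $H$ is self-adjoint and positive. By density $B$ is symmetric and $q\ge0$, so $\|By\|^2\le\|B\|q(y)$ and (P) holds. Later, unique solvability was proved by Browder and Gupta (³) for angle-bounded linear operators, and by Hess (⁴), in reflexive spaces, under the weaker condition

$$q(y)\ge c\|By\|^2,\qquad c>0. \tag{1}$$

For bounded linear monotone operators, (1) is equivalent to the rectangularity condition of Brézis and Haraux (⁵); see (⁶), Proposition 5.1. Condition (P) is strictly weaker than (1), even in Hilbert space. It is a uniform version of paramonotonicity, which here means that $q(y)=0$ implies $By=0$ (⁶). Section 4 shows that (Q) is strictly weaker than (P), and that unique solvability for all hemicontinuous dissipative $F$ does not imply correctness for all of them.

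The theorems of Brézis and Browder (⁷) go in another direction: they admit nonlinear $B$ but ask more of $F$. Necessity results of a related kind, for the finite gain of feedback systems, appear in (⁸).

Our proofs use the local boundedness of everywhere defined monotone operators (¹¹). They also use Ky Fan's inequality (¹²): if $K$ is compact and convex, and $\varphi$ on $K\times K$ is lower semicontinuous in the first variable, concave in the second and nonpositive on the diagonal, then $\varphi(\lambda,\cdot)\le0$ for some $\lambda$. The existence proof and Lemma 3 build on the extension method of Debrunner and Flor (¹³). The averaging in (4) below expresses the convexity of Fitzpatrick's function (¹⁴).

**2.** We first prove sufficiency. When $q\ge0$, the form

$$s(y,z)=\tfrac12[(y,Bz)+(z,By)]$$

is positive semidefinite. Hence $s(y,z)=\langle Ay,Az\rangle$ for a bounded linear map $A$ of $E^*$ into a Hilbert space.

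**Lemma 1.** *Suppose that $q\ge0$ and $B$ is not weak\*-to-weak continuous. Then there is a bounded sequence $v_n\in E^*$ such that*

$$Av_n\to\zeta\ne0,\qquad \lim_m(v_m,Bv_n)=0\quad\text{for each }n.$$

*Consequently (P) implies (Q).*

*Proof.* For some $w$ the functional $y\mapsto(w,By)$ is not weak\* continuous, and then neither is $s(w,\cdot)$. By the Krein–Šmulian theorem there is a bounded weak\* null net $y_\alpha$ with $\inf|s(w,y_\alpha)|>0$. Along a subnet, $Ay_\alpha$ converges weakly to some $\zeta\ne0$. Mazur's theorem, applied to tails of this subnet, gives successively convex combinations $v_m$ with $\|Av_m-\zeta\|<1/m$ and $|(v_m,Bv_n)|<1/m$ for $n<m$.

If (P) held, then $Bv_n$ would converge to some $u$, because $q(v_n-v_m)\to0$ as $n,m\to\infty$. It would follow that $(v_m,u)\to0$, and so $q(v_m)\to0$, contrary to $\zeta\ne0$. Thus (P) implies weak\*-to-weak continuity. The last requirement of (Q) holds with $z_k=y_k$. ∎

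Assume (Q), and let $F$ be dissipative and hemicontinuous. Put $M(\rho)=\sup_{\|h\|\le\rho}\|F(h)\|$ and take $\rho>0$ with $M(\rho)<\infty$. Consider pairs $x_n=By_n+r_n$, $y_n$ such that

$$(y_n-F(h),x_n-h)\le0\qquad(\|h\|\le\rho). \tag{2}$$

Taking $h=0$ gives

$$q(y_n)\le\|F(0)\|\,\|x_n\|+\|y_n\|\,\|r_n\|. \tag{3}$$

Also $-(y_n,x_n)\le\|y_n\|\,\|r_n\|$, since $q\ge0$. Therefore, for a finite sum $z=\sum c_ny_n$ with $c_n\ge0$, (2) gives

$$-(z,h)\le\sum c_n\|y_n\|\,\|r_n\|+\Big(F(h),\,Bz+\sum c_n(r_n-h)\Big). \tag{4}$$

Taking the supremum over $\|h\|\le\rho$, we obtain

$$\rho\|z\|\le\sum c_n\|y_n\|\,\|r_n\|+M(\rho)\Big(\|Bz\|+\sum c_n(\|r_n\|+\rho)\Big). \tag{5}$$

**Lemma 2.** *If (Q) and (2) hold and $r_n\to0$, then $(y_n)$ is bounded.*

*Proof.* Otherwise we may assume $0<\|y_n\|\to\infty$. By (3), the sequence $y_n/\|y_n\|$ is neutral. Let $z_k=\sum_n\lambda_{kn}y_n/\|y_n\|$ be the averages supplied by (Q). With $c_n=\lambda_{kn}/\|y_n\|$, the right side of (5) tends to zero. This contradicts $\inf\|z_k\|>0$. ∎

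*Existence.* We have $q(y)=\sup_w[2s(y,w)-q(w)]$, and $s(\cdot,w)$ is weak\* continuous. Hence $q$ is weak\* lower semicontinuous, and the sets

$$C_h=\{y:(y-F(h),By-h)\le0\},\qquad h\in E,$$

are weak\* closed. Given $h_1,\dots,h_m$, put $b_i=F(h_i)$. For probability vectors $\lambda,\mu$ put

$$y_\lambda=\sum\lambda_ib_i,\qquad \varphi(\lambda,\mu)=\sum\mu_i(y_\lambda-b_i,By_\lambda-h_i).$$

Then $\varphi(\lambda,\lambda)=\frac12\sum\lambda_i\lambda_j(b_i-b_j,h_i-h_j)\le0$. By Ky Fan's inequality, some $y_\lambda$ lies in all the $C_{h_i}$.

By compactness, for each integer $n\ge M(\rho)$ there is $y_n$ with $\|y_n\|\le n$ which lies in every $C_h$ with $\|F(h)\|\le n$. Lemma 2, with $r_n=0$, shows that $(y_n)$ is bounded. A weak\* cluster point $y$ lies in all the $C_h$. Following Minty, put $x_*=By$ and $h=x_*+th'$, and let $t\downarrow0$. We get $(y-F(x_*),h')\ge0$ for all $h'$, so $x_*=BF(x_*)$.

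*Uniqueness.* If $x,x'$ are solutions and $y=F(x)-F(x')$, then $q(y)=(y,x-x')\le0$. Condition (Q), applied to constant sequences, shows that $q(y)=0$ implies $By=0$. Hence $x=x'$.

*Convergence.* Replacing $F$ by $F(x_*+\cdot)-F(x_*)$, we may assume $x_*=0$ and $F(0)=0$. Let $f(x_n)\to0$ and $y_n=F(x_n)$. By Lemma 2 and (3), $(y_n)$ is neutral. Under (P) this already gives $x_n=By_n+r_n\to0$.

Now assume only (Q), with $F$ continuous. Suppose that a subsequence of $(y_n)$ is bounded away from zero, and take its averages $z_k$ from (Q). By (5), $\limsup\|z_k\|\le M(\rho)$ for every small $\rho$. But $M(\rho)\to0$ as $\rho\to0$, a contradiction. Thus $y_n\to0$ and $x_n\to0$. The direct assertions of Theorems 1 and 2 are proved.

**3.** For the converse assertions we construct an operator with a prescribed minimizing sequence.

**Lemma 3.** *Let $q\ge0$, let $y_n\to0$ weak\*, and let $\inf\|y_n\|>0$. Suppose that for some $a\ge0$*

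$$\sigma_n:=\sup_m|s(y_n,y_m)-a|\to0.$$

*Then, after passing to a subsequence, there are a hemicontinuous dissipative $F$ and points $x_n$ with $x_n-By_n\to0$ and $F(x_n)-y_n\to0$. In particular $f(x_n)\to0$. The operator $F$ can be chosen continuous in each of two cases:*

(i) *$a>0$;*

(ii) *$a=0$, $E$ satisfies (E2), and all averages of $(y_n)$ with $Bz_k\to0$ satisfy $z_k\to0$.*

*Proof.* In case (ii) we use the norm from (E2). We then write $J$ for the derivative of $\frac12\|\cdot\|^2$. It is continuous and monotone, and $\|Je\|=\|e\|$.

*Choice of a subsequence.* Put $\varepsilon=\inf\|y_n\|$. For a finite-dimensional subspace $V\subset E^*$ we have $\liminf\operatorname{dist}(y_n,V)\ge\varepsilon/2$. Indeed, suppose that $\|y_n-v_n\|\to d$ along a subsequence, with $v_n\in V$. We may assume $v_n\to v$. Then $\|v\|\le d$ by weak\* lower semicontinuity, and so $\varepsilon\le2d$.

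Thus for large $n$ there is $h\in E$, annihilated by $V$, with $(y_n,h)=1$ and $\|h\|\le3/\varepsilon$. Take for $V$ the span of the terms already chosen, and use $y_n\to0$ weak\*. By induction we obtain a subsequence and a bounded sequence $h_n$ with

$$(y_n,h_n)=1,\qquad |(y_m,h_n)|\le\tfrac12\quad(m\ne n).$$

In case (ii) fix $\theta>0$ with $2\theta\|B\|\sup\|y_n\|\sup\|h_n\|\le\frac14$. Otherwise put $\theta=0$ and omit all terms containing $J$.

*Definition of $F$.* For $\lambda\in\ell_1=c_0^*$ put $Y\lambda=\sum\lambda_ny_n$. The map $Y$ is weak\*-to-weak\* continuous. Let $\Delta$ consist of the $\lambda\ge0$ with $\sum\lambda_n\le1$ if $a=0$, and with $\sum\lambda_n=1$ if $a>0$. Introduce the skew form and the convex function

$$\beta(y,z)=(y,Bz)-s(y,z)=s(y,z)-(z,By),$$

$$\Psi_x(\lambda)=(Y\lambda,x)+\sum2^{-n}\lambda_n^2+\tfrac\theta2\|x-BY\lambda\|^2 .$$

Given $x\in E$, we seek $\lambda\in\Delta$ such that

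$$\beta(Y\lambda,Y\mu)+\Psi_x(\mu)-\Psi_x(\lambda)\ge0\qquad(\mu\in\Delta). \tag{6}$$

Put $e=x-BY\lambda$. By convexity, (6) is equivalent to

$$\beta(Y\lambda,Y\nu)+(Y\nu,x)+2\sum2^{-n}\lambda_n\nu_n-\theta(Je,BY\nu)\ge0\qquad(\nu\in\Delta-\lambda). \tag{7}$$

We set $F(x)=Y\lambda-\theta Je$. Let $\lambda,\lambda'$ be solutions for $x,x'$, and let $\nu=\lambda'-\lambda$. Add the two inequalities (7), with $\nu$ and $-\nu$, and use $BY\nu=(x'-x)-(e'-e)$. The result is

$$(F(x')-F(x),x'-x)\le-2\sum2^{-n}\nu_n^2-\theta(Je'-Je,e'-e). \tag{8}$$

Hence (6) has at most one solution $\lambda(x)$, and $F$ is dissipative. Clearly $F$ is bounded on bounded sets.

*Solvability and continuity when $a=0$.* Here $Ay_n\to0$, so

$$(w,By_n)=2s(w,y_n)-(y_n,Bw)\to0\qquad(w\in E^*).$$

Thus $BY$ is weak\*-to-weak continuous. The set $\Delta$ is weak\* compact, and Ky Fan's inequality, applied to minus the left side of (6), gives a solution.

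Let $x^j\to x$. By (8), $\nu^j=\lambda(x^j)-\lambda(x)$ tends to zero coordinatewise. If $\theta=0$, then $F(x^j)\to F(x)$ weak\*, so $F$ is hemicontinuous. In case (ii), convexity and (8) also give

$$0\le2\|e\|^2+2\|e^j\|^2-\|e+e^j\|^2\le2(Je^j-Je,e^j-e)\to0.$$

Local uniform rotundity yields $e^j\to e$. Hence $Je^j\to Je$ and $BY\nu^j\to0$.

The negative part of $\nu^j$ is dominated by $\lambda(x)$, so it tends to zero in $\ell_1$. The positive part $\pi^j$ has mass at most one, tends to zero coordinatewise, and satisfies $BY\pi^j\to0$. Suppose that $Y\pi^j$ stays away from zero along a subsequence. Then so do the masses. Pass to a further subsequence, discard initial and final coordinates of total mass tending to zero, and normalize. This gives averages with $Bz_k\to0$ and $z_k\not\to0$, contrary to (ii). Therefore $Y\nu^j\to0$, and $F$ is continuous.

*Solvability and continuity when $a>0$.* Let $\Delta_N$ be the part of $\Delta$ supported on the first $N$ coordinates, with $\Delta_\infty=\Delta$. Let $x^j\to x$ and $N_j\to\infty$, where $N_j=\infty$ is allowed. Suppose that $\lambda^j$ solves (6) for $x^j$ with $\Delta_{N_j}$ in place of $\Delta$. Pass to a subsequence converging coordinatewise to $\lambda$, and put $\tau=1-\sum\lambda_n$.

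For fixed $m$ we have $\beta(y_n,y_m)\to-a$. Hence $\beta(Y\lambda^j,y_m)\to\beta(Y\lambda,y_m)-\tau a$. Passing to the limit in (6), we get

$$\beta(Y\lambda,Y\mu)+\Psi_x(\mu)-\Psi_x(\lambda)\ge\tau a$$

for finitely supported $\mu\in\Delta$, and then for all $\mu\in\Delta$ by density. Take $\mu=\lambda+\tau\delta^n$, where $\delta^n$ is the $n$th unit vector, and let $n\to\infty$. The left side tends to $\tau(1-\tau)a$. Thus $\tau^2a\le0$, and $\tau=0$.

It follows that $\lambda$ solves (6) and that the subsequence converges in $\ell_1$. For finite $N$ the problem is solvable by Ky Fan's inequality, so the choice $x^j=x$, $N_j=j$ proves existence. The choice $N_j=\infty$, together with uniqueness, proves that $\lambda(x)$ and $F(x)$ are norm continuous.

*The points $x_n$.* Put $t_n=8(\sigma_n+2^{-n})$ and $x_n=By_n-t_nh_n$. We claim that $\lambda(x_n)=\delta^n$. It suffices to check (7) for $\nu=\mu-\delta^n$, where $\mu=\delta^m$ with $m\ne n$, or where $\mu=0$ if $a=0$. With $z=Y\mu$, the left side of (7) is

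$$s(y_n,z-y_n)+t_n(y_n-z,h_n)-2^{1-n}-\theta\big(J(-t_nh_n),B(z-y_n)\big).$$

This is at least $-2\sigma_n+t_n/2-2^{1-n}-t_n/4=0$. The claim follows, and $\|F(x_n)-y_n\|=\theta t_n\|h_n\|\to0$. ∎

We now prove the converse assertions. In both theorems (E1) holds, and $(B,F)$ is correct for every continuous dissipative $F$.

*Positivity.* Suppose that $u=By\ne0$ and $q(y)\le0$. Choose $w$ with $(w,u)=1$, and put

$$F(x)=(w,x)y-(y,x)w+q(y)(w,x)w.$$

This linear operator is dissipative and $F(u)=y$. Thus $f(0)=f(u)=0$, a contradiction. Hence $q\ge0$, and $q(y)=0$ implies $By=0$.

*Weak\*-to-weak continuity.* Suppose it fails, and take $v_n,\zeta$ from Lemma 1. By (E1) we may assume $v_n\to v$ weak\*. Then $(v,Bv_n)=0$ for every $n$, so

$$\langle Av,\zeta\rangle=\lim s(v,v_n)=\tfrac12q(v).$$

Consequently $\xi=\zeta-Av$ satisfies $a:=\|\xi\|^2=\|\zeta\|^2>0$. For large $n$ put $y_n=c_n(v_n-v)$, where $c_n\to1$ is chosen so that $\langle\xi,Ay_n\rangle=a$. Since $Ay_n\to\xi$, Lemma 3(i) applies. Correctness then forces a subsequence of $By_n$ to converge in norm. As $y_n\to0$ weak\*, we get $q(y_n)\to0$ along it. But $q(y_n)\to a>0$.

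*Necessity of (P) in Theorem 1.* Suppose that $(y_n)$ is neutral and $\inf\|By_n\|>0$. We may assume $y_n\to y$ weak\*. Then $q(y)=\lim s(y,y_n)=0$, so $By=0$ and $By_n\to0$ weakly. Apply Lemma 3 to $y_n-y$, with $a=0$. The resulting minimizing sequence tends to zero weakly but not in norm. This contradicts correctness.

*Necessity of (Q) in Theorem 2.* Let $(y_n)$ violate the last requirement of (Q). A subsequence of averages is again a sequence of averages. Hence all averages with $Bz_k\to0$ satisfy $z_k\to0$, and subsequences of $(y_n)$ inherit this property. In particular $\liminf\|By_n\|>0$.

As above, we may assume that $y_n\to y$ weak\* and $By_n\to0$ weakly. Mazur's theorem gives averages with $Bz_k\to0$. They tend to zero, so $y=0$. Lemma 3(ii) now gives a continuous dissipative $F$ with a divergent minimizing sequence. Theorems 1 and 2 are proved. ∎

**4.** We compare the conditions. Complex spaces are regarded here as real spaces.

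(a) *Condition (P) does not imply (1).* Let $B$ be a normal operator in a complex Hilbert space. Then (P) holds exactly when the spectrum lies in $\{\operatorname{Re}z>0\}\cup\{0\}$. Necessity follows by taking approximate eigenvectors. Conversely, compactness gives $|z|^2\le\varepsilon+C_\varepsilon\operatorname{Re}z$ on the spectrum for every $\varepsilon>0$, whence $\|By\|^2\le\varepsilon\|y\|^2+C_\varepsilon q(y)$. In contrast, (1) confines the spectrum to a disc $c|z|^2\le\operatorname{Re}z$. The diagonal operator with entries $i/n+1/n^3$ satisfies (P) but not (1).

(b) *If $E$ is uniformly convex, then (P) and (Q) coincide.* Suppose that (Q) holds and that a neutral sequence has $\inf\|By_n\|>0$. Subtracting a weak limit as in Section 3, we may assume that $y_n$ and $By_n$ are weakly null. By the Bessaga–Pełczyński selection principle (¹⁰), we may assume that both are basic sequences. A seminormalized basic sequence in a superreflexive space has an upper $\ell_r$ estimate for some $r>1$ (¹⁵). Thus

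$$\Big\|\sum\lambda_ny_n\Big\|\le C\|\lambda\|_r,\qquad \Big\|\sum\lambda_nBy_n\Big\|\ge c\max|\lambda_n|.$$

All averages with $Bz_k\to0$ therefore tend to zero, contrary to (Q).

(c) *In general (Q) does not imply (P).* Let $E$ be complex $c_0$. It is one of the spaces of (²), with a weighted $\ell_2$ as $H$. Define

$$(B_0y)(j)=(i+2^{-j})y(j),\qquad y\in\ell_1.$$

This operator is weak\*-to-weak continuous, and $q(y)=\sum2^{-j}|y(j)|^2$. The unit vectors violate (P).

A neutral sequence tends to zero coordinatewise. Hence it has a subsequence which differs by a norm null sequence from one with disjoint supports. For this subsequence the averages $z_k=(y_{k+1}+\dots+y_{2k})/k$ satisfy $B_0z_k\to0$ and $\liminf\|z_k\|\ge\inf\|y_n\|$. This proves (Q).

Thus $(B_0,F)$ is correct for all continuous dissipative $F$. For hemicontinuous dissipative $F$ the equation is always uniquely solvable, but for some such $F$ a minimizing sequence diverges.

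(d) *Assumption (E1) cannot be omitted from Theorem 1.* Let $E=\ell_\infty$, let $\pi:E^*\to\ell_1$ be restriction to $c_0$, and let $B=B_0\pi$. Again $B$ is weak\*-to-weak continuous and (P) fails. For a neutral sequence, either $\pi y_n\to0$, or (c) gives averages with $Bz_k\to0$ and $\inf\|\pi z_k\|>0$. In particular (Q) holds.

Let $F$ be hemicontinuous and dissipative, normalized as in Section 2. Let $y_n=F(x_n)$ for a minimizing sequence $x_n$; then $(y_n)$ is neutral. In the second alternative, (4) gives $\limsup[-(z_k,h)]\le-(F(h),h)$ for every $h$. Replacing $h$ by $\pm th$ and letting $t\downarrow0$, we find that $z_k\to0$ weak\*. Phillips's lemma ((¹⁰), Ch. VII) says that then $\|\pi z_k\|\to0$, a contradiction. Hence $\pi y_n\to0$ and $x_n\to0$. So all these pairs are correct.

**5.** We turn to the rate of convergence. Put

$$\omega(t)=\sup\{\|By\|:\ \|y\|\le1,\ q(y)\le t\|y\|\}.$$

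Under (P), $\omega(t)\to0$ as $t\to0$. As before, $x_*$ denotes the minimum point of $f$.

**Theorem 3.** *Let $E$ be any real Banach space, and let (P) hold.*

(a) *For each hemicontinuous dissipative $F$ there are $R,t_0>0$ such that*

$$\|x-x_*\|\le f(x)+R\,\omega(f(x))\qquad\text{whenever } f(x)\le t_0.$$

(b) *Let $\psi$ be positive and nondecreasing on $(0,\infty)$, with $\liminf_{t\to0}\psi(t)/(t+\omega(t))=0$. Then some continuous dissipative $F$ has a minimizing sequence $x_n\ne x_*$ with $\|x_n-x_*\|/\psi(f(x_n))\to\infty$.*

*Proof.* (a) Normalize so that $x_*=0$ and $F(0)=0$. By Lemma 2 there are $R\ge1$ and $t_0>0$ such that $\|F(x)\|\le R$ whenever $t=f(x)\le t_0$. By (3), the vector $y=F(x)/R$ satisfies $q(y)\le t\|y\|$. Hence $\|x\|\le t+R\omega(t)$.

(b) Choose $t_n\to0$ with $\psi(t_n)/(t_n+\omega(t_n))\to0$. If $\omega(t_n)\le8t_n$ infinitely often, take $F=0$ and $\|x_n\|=t_n$ along these indices.

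Otherwise we may assume $\omega(t_n)>8t_n$ for all $n$. Choose $y_n$ admissible in the definition of $\omega(t_n)$ with $\|By_n\|\ge\omega(t_n)/2$. Choose unit vectors $h_n$ with $(y_n,h_n)>\|y_n\|/2$. Put

$$\kappa_n=\sqrt{\psi(t_n)/\omega(t_n)},\qquad x_n=\kappa_n(By_n-2t_nh_n).$$

Then $\kappa_n\to0$, $x_n\to0$, $(y_n,x_n)<0$ and $\|x_n\|\ge\kappa_n\omega(t_n)/4$. Pass to a subsequence for which

$$\kappa_n\le\tfrac14,\qquad \|B\|\sum_{m>n}\kappa_m\le\tfrac12t_n,\qquad |(y_m,x_n)|\le\tfrac12|(y_m,x_m)|\quad(m<n).$$

Let $\chi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define

$$F(x)=\sum_m\kappa_m\,\chi\!\left(\frac{(y_m,x)}{(y_m,x_m)}\right)y_m.$$

The series converges uniformly, and each term is dissipative because its denominator is negative. Also $F(0)=0$, so $x_*=0$. At $x_n$ the terms with $m<n$ vanish and the $n$th term is $\kappa_ny_n$. Hence $f(x_n)\le2\kappa_nt_n+t_n/2\le t_n$, and $\|x_n\|/\psi(f(x_n))\ge1/(4\kappa_n)\to\infty$. ∎

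In particular, under (1), and so under the hypotheses of Theorem 1 of (²), the error is $O(\sqrt{f(x)})$ as $f(x)\to0$.

**6.** Operators $B$ of indefinite sign are treated by the usual linear shift.

**Theorem 4.** *Let $L:E\to E^*$ be bounded and linear. Suppose that $U=I-BL$ is invertible and that $\widetilde B=-U^{-1}B$ satisfies (P). Then $(B,F)$ is correct for every hemicontinuous $F$ such that $F-L$ is monotone. Under (E1) the converse holds. The same is true for continuous $F$, with (Q) and (E2) in place of (P) and (E1).*

*Proof.* Suppose that all the pairs are correct. The choice $F=L$ shows that $U$ is injective. The choices $F=L+y$, $y\in E^*$, show that the range of $U$ contains that of $B$. Since $x=Ux+BLx$, the operator $U$ is onto.

Whenever $U$ is invertible, we have $x-BF(x)=U(x-\widetilde BG(x))$, where $G=L-F$ is dissipative. It remains to apply Theorems 1 and 2. ∎

For example, take the setting of (²), with the embedding $j:E\to H$ and a self-adjoint $B_H=jBj^*$. Let $L=\gamma j^*j$ with $\gamma>0$. The condition on $F$ then reads

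$$(F(x)-F(x'),x-x')\ge\gamma\|x-x'\|_H^2 .$$

The operator $U$ is invertible exactly when $I-\gamma B_H$ is, and then $j\widetilde Bj^*=(\gamma B_H-I)^{-1}B_H$. By density $\widetilde B$ is symmetric, so (P) and (Q) both reduce to its nonnegativity. Hence all these pairs are correct if and only if the spectrum of $B_H$ does not meet $(0,1/\gamma]$.

If $1/\Lambda$ is the least positive point of the spectrum, this means $\gamma>\Lambda$, whereas Theorem 2 of (²) has the constant $2\Lambda$. Spectral gap conditions for solvability in the self-adjoint case are classical; see Dolph (¹⁶).

**7.** We apply Theorem 1 to a system of integral equations. Assume the following.

I. $D\subset\mathbb R^d$ has positive, possibly infinite, measure, and $E=L_p(D;\mathbb R^n)$, where $2\le p<\infty$ and $1/p+1/p'=1$.

II. $K$ is a real $n\times n$ matrix function with entries in $L_1(\mathbb R^d)\cap L_{p/2}(\mathbb R^d)$.

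III. For all $\xi\in\mathbb R^d$ and $c\in\mathbb C^n$, the Fourier transform satisfies $\operatorname{Re}\langle\widehat K(\xi)c,c\rangle>0$ whenever $\widehat K(\xi)c\ne0$.

IV. $g:\mathbb R^n\times D\to\mathbb R^n$ is a Carathéodory function, not necessarily a gradient, such that

$$|g(u,x)|\le b(x)+C|u|^{p-1},\quad b\in L_{p'}(D),\qquad (g(u,x)-g(u',x))\cdot(u-u')\le0.$$

**Theorem 5.** *Under I–IV, for each $v\in E$ the system*

$$u(x)=v(x)+\int_DK(x-x')\,g(u(x'),x')\,dx'$$

*has exactly one solution in $E$. Every sequence whose residuals tend to zero in $E$ converges to this solution.*

*Proof.* The operator $F(w)=g(v+w,\cdot)$ is continuous and dissipative from $E$ into $E^*$. Extend functions on $D$ by zero. By Young's inequality, $By=(K*y)|_D$ defines a bounded operator from $E^*$ into $E$. We verify (P).

For $y\in L_{p'}\cap L_2$, Plancherel's theorem shows that $q(y)$ is a fixed positive multiple of $\int\operatorname{Re}\langle\widehat K\hat y,\hat y\rangle\,d\xi$. The integrand is nonnegative. Given $\varepsilon>0$, choose a Schwartz function $\phi$ with $\hat\phi$ compactly supported and $\|K-K*\phi\|_{p/2}\le\varepsilon$. By III and compactness, for every $\delta>0$,

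$$|\widehat K(\xi)c|^2\le\delta|c|^2+C_\delta\operatorname{Re}\langle\widehat K(\xi)c,c\rangle\qquad(\xi\in\operatorname{supp}\hat\phi).$$

On functions with spectrum in $\operatorname{supp}\hat\phi$, the $L_p$ norm is bounded by a multiple of the $L_2$ norm. Also $\|\phi*y\|_2\le C\|y\|_{p'}$. Therefore

$$\|K*\phi*y\|_p^2\le C_\phi\big(\delta\|y\|_{p'}^2+C_\delta\,q(y)\big),$$

with $C_\phi$ independent of $\delta$. Taking $\delta$ small gives $\|By\|\le2\varepsilon\|y\|+C'_\varepsilon\sqrt{q(y)}$. This inequality and $q\ge0$ extend to $E^*$ by density, and (P) follows. ∎

For instance, let $d=1$, and let $K(t)$ be $(1+t)e^{-t}$ times the identity matrix for $t>0$ and zero for $t<0$. Its symbol $k(\xi)=(2+i\xi)/(1+i\xi)^2$ satisfies $\operatorname{Re}k/|k|^2=2/(4+\xi^2)$. Thus III holds, while (1) fails for $p=2$ and $D=\mathbb R$.

We note finally that necessity has been proved only under (E1) in Theorem 1 and under (E2) in Theorem 2. Example 4(d) shows that a criterion for hemicontinuous $F$ valid in all Banach spaces would have to differ from (P). We do not know whether (E2) can be removed from Theorem 2.
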